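# Sharp bounds for instance-independent greedy algorithms for the random multi-knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A greedy rule sorts the $n$ items of a multi-knapsack problem by a scoring function fixed before the instance is drawn, and accepts every item that fits. We consider random instances with a fixed number $m\ge2$ of constraints, all binding, and an item density comparable to a product of powers. We determine, up to constant factors, how many rules are needed to come within $t$ of the optimum with a prescribed probability, for every $t$ between a large constant and $\sqrt n$. For uniform coefficients, a sufficiently large constant error takes $\Theta(n^{(m-1)/2-1/3-\cdots-1/(m+1)})$ rules. If only the weighted ratios of Rinnooy Kan, Stougie and Vercellis are allowed, it takes $\Omega((\sqrt n/\log n)^{m-1})$. We also find the order of the error of the best single rule. It is $\sqrt n$ for uniform coefficients, but polynomially smaller than that of any fixed weights when small requirements are sufficiently frequent.

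*Keywords.* Multi-knapsack problem, greedy heuristic, priority algorithm, lower bound, probabilistic analysis.

## 1. Introduction

An instance of the multi-knapsack problem consists of a capacity vector $b\in\mathbb R_+^m$ and $n$ items, where item $j$ has profit $c_j\ge0$ and requirement vector $a_j=(a_{1j},\dots,a_{mj})\ge0$. Its optimal value is

$$z^I=\max\Big\{\sum_{j=1}^n c_jx_j:\ \sum_{j=1}^n a_jx_j\le b,\ x\in\{0,1\}^n\Big\}.$$

Rinnooy Kan, Stougie and Vercellis [12] studied the heuristics that scan the items by decreasing ratio $c_j/w^{\mathrm T}a_j$, for a vector of weights $w$. If $w$ solves the dual of the LP-relaxation of a nondegenerate instance, the error is at most $m\max_jc_j$. Their main probabilistic result removes the dependence on the instance: for one fixed vector $\lambda^*$, the relative error tends to zero almost surely. We ask how far this can be improved by using other scoring functions, or several of them.

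A *greedy rule* is a real Borel function $s$ of the coefficients of one item. The items are scanned by decreasing $s(c_j,a_j)$, with ties broken by decreasing profit, and an item is accepted whenever it fits. The function may depend on $n$, on the distribution and on the accuracy sought, but not on the instance. The rule is *weighted* if $s(c_j,a_j)=c_j/w^{\mathrm T}a_j$ for some nonzero $w\ge0$. The *error* of a list of rules is $z^I$ minus the best value that they produce.

Throughout, $m\ge2$ is fixed and two assumptions are in force.

**(A1)** The vectors $(c_j,a_j)$ are independent with a common density $f$ on $(0,1)^{m+1}$. There are constants $f_0,f_1>0$ and $0<\kappa_1\le\dots\le\kappa_m$ such that on this cube

$$f_0\prod_{i=1}^m v_i^{\kappa_i-1}\le f(c,v)\le f_1\prod_{i=1}^m v_i^{\kappa_i-1}.$$

**(A2)** $b=n\beta$, where $\beta=E[a_1\mathbf 1\{c_1>\lambda^{\mathrm T}a_1\}]$ for a vector $\lambda$ with positive components.

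The vector $\lambda$ is the $\lambda^*$ of [11,12], and its positivity means that all constraints are binding. The uniform distribution satisfies (A1) with all $\kappa_i=1$, and it satisfies (A2) if, for example, $\beta_1=\dots=\beta_m\in(0,1/2)$.

Fix $p\in(0,1)$. Let $K_n(t)$ be the least length of a list whose error is at most $t$ with probability at least $p$, and let $W_n(t)$ be the same quantity for weighted rules. Put $\sigma_0=0$, $\sigma_r=\kappa_1+\dots+\kappa_r$, and for $t\ge1$ define

$$k_r=\max\{t,(nt)^{1/(2+\sigma_r)}\},\qquad h_r=\min\{\sqrt n,k_r\},\qquad \Phi_n(t)=\prod_{r=1}^{m-1}\frac{\sqrt n}{h_r}.\tag{1}$$

Our main result is that, for a constant $t_0$,

$$K_n(t)=\Theta(\Phi_n(t))\qquad\text{uniformly for } t_0\le t\le\sqrt n .$$

For comparison, we show that $W_n(t)=\Theta((\sqrt n/t)^{m-1})$ for $\log n\le t\le\sqrt n$. With two constraints and uniform coefficients, this range of errors therefore takes $\Theta(\sqrt n/t)$ weight vectors but only $\Theta((\sqrt n/t)^{1/3})$ general rules. For $t=t_0$ and uniform coefficients, the exponent of $n$ in $K_n(t)$ is $1/6$, $5/12$ and $43/60$ for $m=2,3,4$.

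Finally, the error of the best single rule has order $n^{\min\{1,\sigma_{m-1}\}/2}$ in probability. Thus the rule of [12], whose error has order $\sqrt n$, is best possible up to a constant factor if and only if $\kappa_1+\dots+\kappa_{m-1}\ge1$.

Apart from [12], the closest earlier results are the square-root upper bound for fixed bid prices in revenue management [13] and the analysis of the case $m=1$, where the ratio rule has error of order $n^{-1/2}$ on uniform instances [7]. On-line policies that may refuse an item that fits attain logarithmic error under regularity assumptions [6]. Our rules are the greedy fixed-priority algorithms of [5]. The advice bounds of [4] for priority algorithms concern the worst case, with advice on the decisions rather than on the order. The learning of lists of algorithms from samples is studied in [1]. We know of no earlier lower bound for arbitrary scoring functions in the present model.

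Section 2 collects facts on the LP-relaxation. The lower bound is proved in Section 3 and matched in Section 4. Weighted rules are treated in Section 5 and single rules in Section 6.

## 2. LP-relaxation and probabilistic tools

Constants may depend on $m$, $f$, $\lambda$ and prescribed probabilities, but never on $n$, $t$ or the rule. We always take $n$ sufficiently large. Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $a(S)=\sum_{j\in S}a_j$. Note that $h_0=\sqrt n$ and

$$\Phi_n(Ct)\ge C^{-m}\Phi_n(t)\qquad(C\ge1).\tag{2}$$

Define

$$g_j=c_j-\lambda^{\mathrm T}a_j,\quad X=\{j:g_j>0\},\quad D=b-a(X),\quad U=\lambda^{\mathrm T}b+\sum_{j\in X}g_j .$$

As in [8,10], we compare solutions with a Lagrangean bound. The *loss* of a feasible set $S$ is

$$U-\sum_{j\in S}c_j=\lambda^{\mathrm T}(b-a(S))+\sum_{j\in S\triangle X}|g_j|.\tag{3}$$

In particular $U\ge z^I$, so the error never exceeds the loss. By (A2) and Chebyshev's inequality,

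$$\Pr\{\|D\|>d\sqrt n\}\le m/d^2.\tag{4}$$

For a box $B\subseteq[0,1]^m$ and an interval $I$ of length $|I|$, (A1) gives

$$\Pr\{a_1\in B,\ g_1\in I\}\le f_1|I|\int_B\prod_i v_i^{\kappa_i-1}\,dv.\tag{5}$$

The reverse inequality holds with $f_0$ in place of $f_1$ if $\lambda^{\mathrm T}v+I\subseteq[0,1]$ for all $v\in B$. Fix $\alpha\in(0,1]$ with $\alpha\sum_i\lambda_i\le1/2$. For $B\subseteq[0,\alpha]^m$, this condition is met if $I\subseteq[0,1/2]$. It is also met if such a box is bounded away from the origin and $I$ lies in a sufficiently small neighbourhood of $0$.

The number of items in a fixed region is binomial. If its mean is $x$, it lies in $[x/2,2x]$ with probability at least $1-2e^{-x/8}$.

We will use the following disjoint boxes, where $\eta=\alpha/(8m)$:

$$B_i=\{v\ge0:\ \eta/2\le v_i\le\eta,\ \ v_l\le\eta/(4m)\ (l\ne i)\}\qquad(i=1,\dots,m).$$

The value $z^{\mathrm{LP}}$ of the LP-relaxation is the minimum over $\mu\ge0$ of the convex function $\varphi(\mu)=\mu^{\mathrm T}b+\sum_j(c_j-\mu^{\mathrm T}a_j)^+$. Estimates of the following kind are known [6]. We give a proof under our assumptions.

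**Lemma 2.1.** *For every $\varepsilon>0$ there is a constant $M$ such that, with probability at least $1-\varepsilon$,*

(i) *every minimizer $\mu$ of $\varphi$ satisfies $\|\mu-\lambda\|\le M/\sqrt n$;*

(ii) $U-z^I\le M$.

**Proof.** Choose $d$ with $m/d^2\le\varepsilon/2$ and suppose that $\|D\|\le d\sqrt n$. We have $\varphi(\lambda)=U$ and

$$\varphi(\lambda+u)-U=u^{\mathrm T}D+\sum_j\big[(g_j-u^{\mathrm T}a_j)^+-(g_j-u^{\mathrm T}a_j)\mathbf 1\{j\in X\}\big],\tag{6}$$

where every bracket is nonnegative. Let $\delta=L/\sqrt n$. For each $i$ and each sign, consider the items with $a_j\in B_i$, with $g_j$ of that sign, and with $|g_j|\le\delta\eta/8$. With probability $1-o(1)$, each of these $2m$ classes has at least $\gamma n\delta$ members, where $\gamma>0$ does not depend on $L$.

Suppose that $\|u\|=|u_i|=\delta$. For $a_j\in B_i$, the number $u^{\mathrm T}a_j$ has the sign of $u_i$ and absolute value at least $\delta\eta/4$. Each member of the corresponding class therefore contributes at least $\delta\eta/8$ to (6). Hence (6) is at least $\gamma\eta L^2/8-mdL$, which is positive for large $L$. Convexity gives $\|\mu-\lambda\|\le\delta$.

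By (6), $z^{\mathrm{LP}}\ge U-mdL$. Rounding down a basic optimal solution gives $z^I\ge z^{\mathrm{LP}}-m$. □

The next lemma is due to Bobkov and Chistyakov [3].

**Lemma 2.2.** *The sum of $N$ independent random vectors in $\mathbb R^m$, each with density at most $F$, has density at most $C_mFN^{-m/2}$, where $C_m$ depends only on $m$.*

Let $G=[3/4,1]\times[\alpha/2,\alpha]^m$, and let $\pi>0$ be its probability. The density $f$ is bounded on $G$, and items in $G$ have $g_j\ge1/4$.

**Lemma 2.3.** *Let $G'\subseteq G$ have probability at least $\pi/2$, and let $J$ be the set of indices of the items in $G'$. Condition on $J$ and on the coefficients of all other items. If $|J|\ge\pi n/4$, then $b-a(J)$ has density $O(n^{-m/2})$.*

**Proof.** Under the conditioning, the vectors $a_j$ $(j\in J)$ are independent with density at most $(2/\pi)\sup_Gf$. Apply Lemma 2.2. □

## 3. A lower bound for arbitrary greedy rules

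The quantities in (1) arise as follows. Suppose that $r$ capacities have dropped below $1$. A further $k$ items can be accepted only if most of them require $O(1/k)$ of each of these capacities. If their acceptance is to remain optional at total cost $t$, most of them must also have $|g_j|=O(t/k)$. About $ntk^{-1-\sigma_r}$ such items exist, which limits $k$ to about $(nt)^{1/(2+\sigma_r)}$. We now turn this into a bound on the volume of the capacity vectors that one order can serve.

Let $1\le t\le2\sqrt n$. Call a set of items *$M$-sparse* if, for every $r=1,\dots,m-1$ and every set $I$ of $r$ constraints, at most $Mk_r$ of its members satisfy

$$|g_j|\le t/k_r,\qquad a_{ij}\le1/k_r\quad(i\in I).\tag{7}$$

By (5), the expected number of items satisfying (7) is $O(ntk_r^{-1-\sigma_r})=O(k_r)$. By Markov's inequality, the instance is $M$-sparse with probability $1-O(1/M)$.

For a fixed sequence of items, let $S(y)$ be the set accepted when the sequence is scanned with capacity vector $y\ge0$. Let $\ell(y)$ be the right-hand side of (3) for this sequence, with $y$ and $S(y)$ in place of $b$ and $S$.

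**Lemma 3.1.** *Let $M$ and $L$ be constants. For every $M$-sparse sequence, the set $\{y\ge0:\ell(y)\le t\}$ meets each axis-parallel cube of side $L\sqrt n$ in volume $O(n^{m/2}/\Phi_n(t))$.*

**Proof.** Number the items $1,\dots,N$ in scanning order. Let $\tau_i$ be the least $j\ge0$ such that the $i$th residual capacity is below $1$ after $j$ items have been scanned. Put $\tau_i=N$ if there is no such $j$. Sparseness is symmetric in the constraints, so at the cost of a factor $m!$ we may restrict attention to those $y$ for which $\tau_1\le\dots\le\tau_m$.

Fix $r\in\{1,\dots,m-1\}$. When an item $j\le\tau_r$ is considered, constraints $r+1,\dots,m$ have residual capacity at least $1$ and cannot cause a rejection. The scan therefore agrees up to time $\tau_r$ with the scan that ignores these constraints. Consequently $\tau_r$ and the set

$$T_r=\{j\le\tau_r:\ j\in S(y)\}\cup\{j>\tau_r:\ g_j>t/k_r\}$$

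are determined by $y_1,\dots,y_r$.

Suppose that $\ell(y)\le t$. Every member of $S(y)\triangle T_r$ comes after $\tau_r$ and is of at least one of three kinds.

(a) It has $|g_j|>t/k_r$ and belongs to $S(y)\triangle X$. By (3), there are at most $k_r$ such items.

(b) It is accepted and has $a_{ij}>1/k_r$ for some $i\le r$. These $r$ residual capacities are already below $1$, so there are at most $rk_r$ such items.

(c) It satisfies (7) with $I=\{1,\dots,r\}$. There are at most $Mk_r$ such items.

Moreover, (3) gives $0\le y_{r+1}-a(S(y))_{r+1}\le t/\lambda_{r+1}$. Since $t\le k_r$,

$$|y_{r+1}-a(T_r)_{r+1}|\le(1+r+M+1/\lambda_{r+1})k_r .$$

Thus, within the cube, $y_1,\dots,y_r$ confine $y_{r+1}$ to an interval of length $O(h_r)$. The coordinate $y_1$ ranges over an interval of length $L\sqrt n$. By Fubini's theorem, the volume is $O(\sqrt n\,h_1\cdots h_{m-1})$. □

In our model the capacities are deterministic. We make them random by absorbing some items into the right-hand side, a device related to the conditioning arguments of [2]. The next lemma shows that this is possible for every scoring function.

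**Lemma 3.2.** *For every greedy rule there is a set $G'\subseteq G$ of probability $\pi/2$ such that, with probability $1-e^{-\Omega(n)}$, the set $J$ of items in $G'$ has the following properties.*

(i) $|J|\ge\pi n/4$.

(ii) *If the loss of the rule is at most $2\sqrt n$, then all residual capacities are at least $1$ after the last item of $J$ has been scanned.*

**Proof.** Since the profit has a continuous distribution, there are $s_0$ and $c_0$ for which

$$G'=G\cap\big(\{s>s_0\}\cup\{s=s_0,\ c>c_0\}\big)$$

has probability $\pi/2$. All items in $G'$ precede all items in $G\setminus G'$. With probability $1-e^{-\Omega(n)}$, both regions contain at least $\pi n/4$ items.

If the loss is at most $2\sqrt n$, then by (3) at most $8\sqrt n$ items in $G$ are rejected. Hence more than $2/\alpha$ items in $G\setminus G'$ are accepted. They come after $J$ and together use at least one unit of every capacity. □

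In the situation of (ii), every item up to the last member of $J$ is accepted. Deleting $J$ and replacing $b$ by $y=b-a(J)$ therefore changes none of the other decisions. Since $J\subseteq X$, it does not change the loss either.

**Theorem 3.3.** *Under (A1) and (A2), $K_n(t)=\Omega(\Phi_n(t))$ uniformly for $1\le t\le\sqrt n$.*

**Proof.** Take $M$ from Lemma 2.1 with $\varepsilon=p/6$, and put $t'=t+M$. For suitable constants $M'$ and $L$, the following conditions hold simultaneously with probability at least $1-p/2$:

- $U-z^I\le M$;
- the instance is $M'$-sparse for the parameter $t'$;
- $\|\sum_ja_j-nE[a_1]\|\le L\sqrt n/2$.

Call this event $\mathcal E$. It does not depend on any rule.

Fix a rule and take $J$ from Lemma 3.2. Condition on $J$ and on the items outside $J$, which fixes their scanning order. If they are not $M'$-sparse, then $\mathcal E$ fails. Otherwise, the third condition of $\mathcal E$ confines

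$$y=b-a(J)=b-\sum_ja_j+\sum_{j\notin J}a_j$$

to a cube of side $L\sqrt n$ determined by the conditioning.

On $\mathcal E$, an error of at most $t$ implies a loss of at most $t'\le2\sqrt n$. Outside the exceptional event of Lemma 3.2, this implies $\ell(y)\le t'$ for the sequence of items outside $J$. Lemmas 2.3 and 3.1, together with (2), give

$$\Pr\{\mathcal E,\ \text{error}\le t\}\le O(n^{-m/2})\cdot O\big(n^{m/2}/\Phi_n(t')\big)+e^{-\Omega(n)}=O(1/\Phi_n(t)).$$

A list of $K$ rules thus succeeds with probability at most $p/2+O(K/\Phi_n(t))$. □

The bound remains valid if the rules are chosen after inspecting the first $\lfloor\theta n\rfloor$ items, for any fixed $\theta<1$. One conditions on those items as well and counts only the other items in Lemmas 2.3 and 3.2, which changes only the constants.

## 4. A matching construction

Our rules hold back some items with small $g_j$ and use them to fill the constraints one after another. Items with small reduced profit are also used to absorb slack in [8,10]. Here they have to be selected by the scan itself.

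Let $1\le t\le\sqrt n$. The indices $r\in\{0,\dots,m-1\}$ with $(nt)^{1/(2+\sigma_r)}\ge t$ form an initial segment $\{0,\dots,q-1\}$, where $q\ge1$. We have

$$t\le h_r,\quad h_r^{2+\sigma_r}\le nt\quad(r<q),\qquad\qquad h_r=t\quad(r\ge q).$$

For $r<q$, put $\delta_r=h_r^{1+\sigma_r}/(2n)$, so that $\delta_r\le t/(2h_r)\le1/2$. The *reserve* $Q_r$ consists of the items with

$$0<g_j\le\delta_r,\qquad a_{ij}\le\gamma/h_r\quad(i\le r),\qquad \alpha/2\le a_{ij}\le\alpha\quad(i>r).$$

By (5) and its converse, for $0<\gamma<\alpha/2$ the mean of $|Q_r|$ lies between $\gamma^{\sigma_r}h_r/C_0$ and $C_0h_r$, where $C_0\ge1$ does not depend on $\gamma$. Fix $\gamma=\alpha/(10mC_0)$ and $C_1=2mC_0+1$. The reserves are disjoint, and their union $Q$ is contained in $X$.

**Lemma 4.1.** *Suppose that $|Q_r|\le2C_0h_r$ for all $r<q$. Scan $Q_0,\dots,Q_{q-1}$ in succession, each in any fixed order. Then $[0,C_1\sqrt n]^m$ contains at least $t^{m-q}\prod_{r<q}(|Q_r|+1)$ disjoint open cubes of side $\alpha/4$ such that, for a capacity vector in any of them, the scan leaves at most $t$ of each capacity unused.*

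**Proof.** For integers $0\le\nu_r\le|Q_r|$, let $S_\nu$ consist of the first $\nu_r$ items of $Q_r$ for each $r$. Put

$$Z_\nu=a(S_\nu)+[0,\alpha/4]^q\times[0,t]^{m-q}.$$

We claim that for $y\in Z_\nu$ the scan accepts exactly $S_\nu$. Suppose that all decisions so far agree with this claim. If the next item is in $S_\nu$, it fits because $a(S_\nu)\le y$.

If the next item is in $Q_r\setminus S_\nu$, the members of $S_\nu$ still to come lie in later reserves. Their total requirement in constraint $r+1$ is at most $2mC_0\gamma=\alpha/5$. The residual capacity of that constraint is therefore at most $\alpha/4+\alpha/5<\alpha/2$, and the item is rejected. This proves the claim.

Since $y$ determines the accepted set, the boxes $Z_\nu$ are disjoint. Each lies in $[0,C_1\sqrt n]^m$ and contains $\lfloor4t/\alpha\rfloor^{m-q}\ge t^{m-q}$ disjoint open cubes of side $\alpha/4$. □

Next we steer the capacity left for the reserves into one of these cubes. For a constant $L$, define the *pools*

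$$P_i^+=\{j:a_j\in B_i,\ 0<g_j\le L/\sqrt n\},\qquad P_i^-=\{j:a_j\in B_i,\ -L/\sqrt n\le g_j<0\}.$$

They are disjoint from each other and from $Q$. Suppose that each pool is ordered. For an integer vector $N$, obtain $X(N)$ from $X\setminus Q$ as follows: for each $i$, add the first $N_i$ items of $P_i^-$ if $N_i\ge0$, and delete the first $-N_i$ items of $P_i^+$ if $N_i<0$.

**Lemma 4.2.** *Let $H$ be a positive integer such that every pool has at least $H$ items. If $\|u\|\le\eta H/4$, then some $N\in\{-H,\dots,H\}^m$ satisfies*

$$\|a(X(N))-a(X\setminus Q)-u\|\le\alpha/16 .$$

**Proof.** Write $a(X(N))-a(X\setminus Q)=\sum_i\Gamma_i(N_i)$, where $\Gamma_i(0)=0$ and $\Gamma_i(k+1)-\Gamma_i(k)\in B_i$. Extend each $\Gamma_i$ by linear interpolation, and consider $F(N)=\sum_i\Gamma_i(N_i)-u$ on $[-H,H]^m$. On the face $N_i=H$,

$$F_i(N)\ge\eta H/2-(m-1)\eta H/(4m)-\eta H/4\ge0.$$

Likewise $F_i\le0$ on the opposite face. By the Poincaré–Miranda theorem [9], a continuous map with these sign conditions has a zero. Rounding that zero to the nearest integer vector changes $F$ by at most $m\eta/2=\alpha/16$. □

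**Theorem 4.3.** *Under (A1) and (A2), there is a constant $t_0$ such that $K_n(t)=\Theta(\Phi_n(t))$ uniformly for $t_0\le t\le\sqrt n$.*

**Proof.** By Theorem 3.3 and (2), it suffices to find, for every $1\le t\le\sqrt n$, a list of $O(\Phi_n(t))$ rules that attains loss $O(t)$ with probability at least $p$.

We draw a rule at random, independently of the instance. Partition the item space into $n^3$ Borel cells of equal probability. Give the cells independent uniform labels in $[0,1]$, and let each item inherit the label of its cell. Independently, draw $\theta_1,\dots,\theta_m$ uniformly from $[-1,1]$. The rule scans three groups in succession:

1. the set $X\setminus Q$, with the items of each $P_i^-$ having label below $\theta_i$ added, and the items of each $P_i^+$ having label below $-\theta_i$ deleted;
2. the reserves $Q_0,\dots,Q_{q-1}$, each by increasing label;
3. all other items.

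The group and the label of an item are Borel functions of its own coefficients, so every outcome is a greedy rule.

Choose $d$ with $m/d^2\le(1-p)/4$ and put $H=\lceil4(d+C_1)\sqrt n/\eta\rceil$. Choose $L$ so that every pool has mean size at least $2H$. Call an instance *typical* if $\|D\|\le d\sqrt n$, no two items share a cell, and the sizes of all pools and reserves are within a factor $2$ of their means. These means tend to infinity uniformly in $t$, so the instance is typical with probability at least $1-(1-p)/2$.

Fix a typical instance. The labels of its items are independent. Condition on the orders that they induce within each pool and each reserve. The first group is then $X(N)$ for a random vector $N$ with independent components. The sign of $\theta_i$ is uniform, and so is the rank of $|\theta_i|$ among the labels of the relevant pool. Since the pools have size $O(\sqrt n)$, each vector in $\{-H,\dots,H\}^m$ occurs with probability $\Omega(n^{-m/2})$.

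Let $z$ be the centre of a cube from Lemma 4.1, and put

$$u=b-a(X\setminus Q)-z=D+a(Q)-z .$$

Then $\|u\|\le(d+C_1)\sqrt n$. By Lemma 4.2, some $N$ places $b-a(X(N))$ in that cube. Distinct cubes give distinct vectors $N$. The probability of drawing one of them is therefore

$$\Omega\Big(n^{-m/2}\,t^{m-q}\prod_{r<q}h_r\Big)=\Omega(1/\Phi_n(t)).$$

For such an $N$ we have $a(X(N))\le b$, so the entire first group is accepted. After the second group, at most $t$ of each capacity is unused, and the accepted set differs from $X$ only within the reserves and pools. By (3), its loss is at most

$$t\sum_i\lambda_i+\sum_{r<q}|Q_r|\delta_r+\frac L{\sqrt n}\sum_i(|P_i^+|+|P_i^-|)=O(t).$$

The third group can only increase the profit.

Hence, on each typical instance, a list of $O(\Phi_n(t))$ independently drawn rules fails with probability at most $(1-p)/2$. The overall probability of success is at least $p$, so some fixed list attains it. □

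## 5. Lists of weighted rules

A weighted rule does not keep the small items in reserve. As a result, it accepts few items once one capacity is nearly exhausted.

**Lemma 5.1.** *There is a constant $C$ such that every weighted rule, with probability $1-O(n^{-m})$, accepts at most $C\log n$ items after some residual capacity first drops below $1$.*

**Proof.** Normalize $\sum_iw_i=1$ and put $\varrho_j=c_j/w^{\mathrm T}a_j$. Some $w_l$ is at least $1/m$, and $\varrho_j>R$ implies $a_{lj}<m/R$. We can therefore fix $R\ge1$, independently of $w$, with $\Pr\{\varrho_1>R\}\le\min_i\beta_i/2$. With probability $1-e^{-\Omega(n)}$, fewer than $\min_ib_i-1$ ratios exceed $R$. In that case every item scanned after a residual capacity has dropped below $1$ has $\varrho_j\le R$.

Condition on such ratios and reveal the vectors $a_j$ in scanning order. They are independent, and $a_j$ has density proportional to $(w^{\mathrm T}v)f(\varrho_jw^{\mathrm T}v,v)$. Let $i$ be a constraint that is first to drop below $1$.

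A later item that meets the residual capacity vector $y$ is accepted exactly when $a_j\in B=\prod_l[0,\min\{1,y_l\}]$. Let $\omega$ be the measure with density $(w^{\mathrm T}v)\prod_lv_l^{\kappa_l-1}$. For $0<\gamma<1$, scaling gives

$$\omega(R^{-1}B)=R^{-1-\sigma_m}\omega(B),\qquad \omega\{v\in B:v_i\le\gamma y_i\}\le\gamma^{\kappa_1}\omega(B).$$

On $R^{-1}B$ we have $\varrho_jw^{\mathrm T}v\le1$, so the lower bound in (A1) applies there. Given the past and given that the item is accepted, the probability that $a_{ij}\le\gamma y_i$ is thus at most $(f_1/f_0)R^{1+\sigma_m}\gamma^{\kappa_1}$. Fix $\gamma$ so that this is at most $1/2$.

Each further acceptance now has conditional probability at least $1/2$ of multiplying $y_i$ by at most $1-\gamma$. By comparison with a binomial variable, the probability that $k$ acceptances occur and fewer than $k/4$ of the first $k$ have this effect is at most $e^{-k/8}$. Outside this event, a $(k+1)$st acceptance requires a coefficient of size at most $(1-\gamma)^{k/4}$. The unconditional probability that such a coefficient exists is $O(n(1-\gamma)^{\kappa_1k/4})$. Take $k=\lfloor C\log n\rfloor$ with $C$ large. □

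**Theorem 5.2.** *Under (A1) and (A2), uniformly in $t$,*

(i) $W_n(t)=\Omega\big((\sqrt n/(t+\log n))^{m-1}\big)$ *for* $1\le t\le\sqrt n$;

(ii) $W_n(t)=\Theta\big((\sqrt n/t)^{m-1}\big)$ *for* $\log n\le t\le\sqrt n$.

**Proof.** For (i), follow the proof of Theorem 3.3. By Lemma 3.2(ii), deleting $J$ does not alter the part of the scan to which Lemma 5.1 refers. At an additional cost of $O(n^{-m})$ in probability, we need only consider those $y$ with $\ell(y)\le t'$ for which at most $C\log n$ items are accepted after time $\min_i\tau_i$.

Suppose, for instance, that the minimum is $\tau_1$. All items up to $\tau_1$ are accepted, $\tau_1$ is determined by $y_1$, and

$$0\le y_i-\sum_{j\le\tau_1}a_{ij}\le C\log n+t'/\lambda_i\qquad(i=2,\dots,m).$$

The relevant volume is thus $O(\sqrt n\,(t+\log n)^{m-1})$. Using this in place of Lemma 3.1 proves (i).

It remains to prove the upper bound in (ii). Put $\Delta=\gamma t/n$, where $\gamma\in(0,1]$ is chosen below. List all $w$ with $w_1=\lambda_1$, with $w_2,\dots,w_m\in\Delta\mathbb Z$, and with $\|w-\lambda\|\le L/\sqrt n$. There are $O((\sqrt n/t)^{m-1})$ of them. Let $V$ be the set of their multiples $\xi w$ with $\xi\in\Delta\mathbb Z$ and $|\xi-1|\le L/\sqrt n$. Then $|V|=O(n^{m/2})$.

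Let $\mu$ satisfy Lemma 2.1(i) with $\varepsilon=(1-p)/2$. Round $\mu_1/\lambda_1$ up to $\xi\in\Delta\mathbb Z$, and for $i\ge2$ round $\mu_i/\xi$ up to $w_i\in\Delta\mathbb Z$. For $L$ large, this gives $\tilde w=\xi w\in V$ with $\tilde w\ge\mu$ and $\sum_i(\tilde w_i-\mu_i)\le(\lambda_1+2m)\Delta$.

The items with $c_j>\tilde w^{\mathrm T}a_j$ come first in the order of $w$. By complementary slackness they have value $1$ in an optimal LP solution, so they are all accepted. Every other item with positive LP value satisfies

$$\tilde w^{\mathrm T}a_j-(\lambda_1+2m)\Delta\le c_j\le\tilde w^{\mathrm T}a_j.\tag{8}$$

For fixed $\tilde w$, the number of items satisfying (8) is binomial with mean at most $C_2\gamma t$, where $C_2\ge1$ does not depend on $\gamma$. Take $\gamma=e^{-m-1}/C_2$. This number exceeds $t$ with probability at most $(eC_2\gamma)^t\le n^{-m}$. A union bound over $V$ shows that the error is at most $t$ with probability at least $1-\varepsilon-o(1)\ge p$. □

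## 6. Error analysis of a single rule

Put $\sigma=\min\{1,\sigma_{m-1}\}$. By (1), $\Phi_n(t)$ is bounded once $t$ has order $n^{\sigma/2}$. We show that one rule already suffices at this point.

**Theorem 6.1.** *Under (A1) and (A2), for every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold for all large $n$.*

(i) *Each weighted rule has error at least $\sqrt n/C$ with probability at least $1-\varepsilon$. The rule with weights $\lambda$ has error at most $C\sqrt n$ with probability at least $1-\varepsilon$.*

(ii) *Each greedy rule has error at least $n^{\sigma/2}/C$ with probability at least $1-\varepsilon$. Some greedy rule has error at most $Cn^{\sigma/2}$ with probability at least $1-\varepsilon$.*

**Proof.** For the lower bounds, take $p=\varepsilon$. Theorem 5.2 gives $W_n(\sqrt n/C)>1$ for large $C$. For $t=n^{\sigma/2}/C$, the last factor of $\Phi_n(t)$ is at least $C^{1/(2+\sigma_{m-1})}$, so Theorem 3.3 gives $K_n(t)>1$ for large $C$.

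For the upper bound in (i), put $\tilde w=(1+L/\sqrt n)\lambda$. If $L$ is large, then $\tilde w\ge\mu$ on the event of Lemma 2.1. As in the preceding proof, every rejected item with positive LP value then has $|g_j|=O(n^{-1/2})$. By (5), there are $O(\sqrt n)$ such items with probability $1-o(1)$. This also proves (ii) when $\sigma=1$.

Suppose that $\sigma=\sigma_{m-1}<1$. For constants $\zeta\in(0,1/2)$, $L$ and $\gamma<\alpha/2$, chosen in this order below, redefine $Q_r$ $(r=0,\dots,m-1)$ by

$$|g_j|\le L\gamma^{-\sigma_r}n^{(\sigma_r-1)/2},\qquad a_{ij}\le\gamma/\sqrt n\ \ (i\le r),\qquad(1-\zeta)\alpha\le a_{ij}\le\alpha\ \ (i>r).$$

Let $Q$ be their union. The rule scans $X\setminus Q$, then $Q_0,\dots,Q_{m-1}$, each by decreasing $g_j$, and then the other items.

The bounds on $|g_j|$ tend to zero. Hence, with probability $1-o(1)$, each $Q_r$ has $\Theta(L\sqrt n)$ items with either sign of $g_j$. The implied constants depend on $\zeta$ but not on $L$ or $\gamma$. Given $\zeta$ and $L$, we choose $\gamma$ so that $|Q|\gamma/\sqrt n\le\zeta\alpha$ on this event.

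Define $S_\nu$ as in Lemma 4.1, and let $A_r(\nu)$ be the requirement in constraint $r+1$ of $S_\nu\cap(Q_0\cup\dots\cup Q_r)$. Then

$$0\le a(S_\nu)_{r+1}-A_r(\nu)\le\zeta\alpha.\tag{9}$$

The function $A_r$ depends only on $\nu_0,\dots,\nu_r$. A unit increase in $\nu_r$ raises it by between $\alpha/2$ and $\alpha$, and a unit change in an earlier coordinate changes it by at most $\alpha$.

Let $\bar\nu_r=|Q_r\cap X|$ and $y=b-a(X\setminus Q)=D+a(S_{\bar\nu})$. Choose $d$ with $m/d^2\le\varepsilon/3$ and suppose that $\|D\|\le d\sqrt n$. Starting from $\bar\nu$, adjust $\nu_0,\nu_1,\dots$ in turn until

$$0\le y_{r+1}-A_r(\nu)<\alpha\qquad(r=0,\dots,m-1).\tag{10}$$

The necessary adjustments satisfy

$$|\nu_r-\bar\nu_r|\le3+2d\sqrt n/\alpha+2\sum_{l<r}|\nu_l-\bar\nu_l|.$$

Thus $\|\nu-\bar\nu\|\le d'\sqrt n$, where $d'$ depends only on $d$, $\alpha$ and $m$. Given $\zeta$, we choose $L$ so that the reserves have enough items of each sign for these adjustments.

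Suppose that all differences in (10) lie in $[\zeta\alpha,(1-\zeta)\alpha)$. By (9), $a(S_\nu)\le y$, so all of $X\setminus Q$ is accepted. By induction along the scan, exactly $S_\nu$ is accepted from $Q$, because an item of $Q_r\setminus S_\nu$ meets residual capacity $y_{r+1}-A_r(\nu)<(1-\zeta)\alpha$. The loss is then at most

$$\alpha\sum_i\lambda_i+\sum_{j\in Q}|g_j|=O(n^{\sigma/2}).$$

Otherwise $y$ lies in a set determined by the items of $Q$, of volume at most $(2d'\sqrt n+1)^m\cdot2m\zeta\alpha^m$. For large $n$, all items in $G$ belong to $X\setminus Q$. Lemma 2.3 with $G'=G$ therefore bounds the probability of this case by $C'\zeta+o(1)$, where $C'$ does not depend on $\zeta$, $L$ or $\gamma$. Choosing $\zeta\le\varepsilon/(3C')$ completes the proof. □

**Example 6.2.** Let $m=2$ and let the capacities satisfy (A2). If all coefficients are independent and uniform on $[0,1]$, then $\sigma=1$, and no scoring function improves on the order $\sqrt n$ attained by the weights of [12]. If instead $a_{1j}$ is the square of a uniform variable, then $\kappa_1=1/2$. Every fixed weight vector still has error of order at least $\sqrt n$, while the best greedy rule has error of order $n^{1/4}$.

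The order of $K_n(t)$ for errors $t$ that tend to zero is not determined by these arguments.

## References

[1] M.-F. Balcan, T. Sandholm and E. Vitercik, Generalization in portfolio-based algorithm selection, arXiv:2012.13315.

[2] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[3] S.G. Bobkov and G.P. Chistyakov, Bounds on the maximum of the density for sums of independent random variables, J. Math. Sci. 199 (2014) 100–106.

[4] A. Borodin, J. Boyar, K.S. Larsen and D. Pankratov, Advice complexity of priority algorithms, arXiv:1806.06223.

[5] A. Borodin, M.N. Nielsen and C. Rackoff, (Incremental) priority algorithms, Algorithmica 37 (2003) 295–326.

[6] R.L. Bray, Logarithmic regret in multisecretary and online linear programs with continuous valuations, arXiv:1912.08917.

[7] J.M. Calvin and J.Y-T. Leung, Average-case analysis of a greedy algorithm for the 0/1 knapsack problem, Oper. Res. Lett. 31 (2003) 202–210.

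[8] M.E. Dyer and A.M. Frieze, Probabilistic analysis of the multidimensional knapsack problem, Math. Oper. Res. 14 (1989) 162–176.

[9] W. Kulpa, The Poincaré–Miranda theorem, Amer. Math. Monthly 104 (1997) 545–550.

[10] G.S. Lueker, On the average difference between the solutions to linear and integer knapsack problems, in: Applied Probability–Computer Science: The Interface (Birkhäuser, Boston, 1982) 489–504.

[11] M. Meanti, A.H.G. Rinnooy Kan, L. Stougie and C. Vercellis, A probabilistic analysis of the multiknapsack value function, Math. Programming 46 (1990) 237–247.

[12] A.H.G. Rinnooy Kan, L. Stougie and C. Vercellis, A class of generalized greedy algorithms for the multi-knapsack problem, Discrete Appl. Math. 42 (1993) 279–290.

[13] K. Talluri and G. van Ryzin, An analysis of bid-price controls for network revenue management, Management Sci. 44 (1998) 1577–1593.
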